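\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EqvCont}{\mathrm{EqvCont}}
\newcommand{\CENN}{\mathsf{CENN}}
\newcommand{\TC}{\mathsf{CENN}_{\otimes}}
\newcommand{\Id}{\mathrm{id}}

\title{Categorical Universal Approximation without Compilation:\\
Tensor Gates, Near-Best Rates and Sharp Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Categorical Universal Approximation without Compilation}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Maruyama's universal approximation theorem for category-equivariant neural networks (CENNs) assumes that the target functor admits an averaging operation, called equivariant compilation. We remove this assumption for inputs with coisometric transports: networks with one tensor gate are then universal over every small category and for every target. If the input dimensions are at most $n$, an exactly equivariant network of degree $(2n+1)m$ has at most six times the error of the best unconstrained polynomial of degree $m$, at all objects simultaneously. The original layers do not suffice, and the class of transports cannot be enlarged. We also determine the finite posets over which universality holds for all surjective inputs and all targets. They include all finite lattices, and a simplicial complex qualifies exactly when it is the clique complex of a chordal graph. Over finite rooted forests, no condition on the feature functors is needed.
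\end{abstract}

\section{Introduction}\label{sec:intro}

The usual way to approximate a group-equivariant map is to approximate it without constraints and then average over the group. Restrictions, projections and pooling maps are not invertible, and a category built from them need not have an average. The universal approximation theorem (UAT) for \emph{category-equivariant neural networks} \cite[Theorem~1]{M25} therefore postulates one: its \emph{equivariant compilation} assumption (EC) asks that the target functor be a natural retract of its arrow bundle. This holds for compact groups, but it can fail on a poset with five elements.

We take a different route. We construct a single polynomial approximation scheme that commutes with all rotations and all orthogonal projections between Euclidean spaces. Applied to an equivariant map, it preserves equivariance, so there is nothing to average. Table~\ref{tab} summarizes the resulting theorems.

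\begin{table}[!h]
\centering
\caption{Hypotheses for categorical universal approximation.}\label{tab}
\begin{tabular}{llll}
\hline
\textbf{Category} & \textbf{Input} & \textbf{Target} & \textbf{Conclusion}\\
\hline
Measured, with (SI) & separating & (EC) & density \cite{M25}\\
Measured & any feature functor & (EC) & density (Theorem~\ref{thm:uat})\\
Arbitrary & coisometric & any & density (Theorem~\ref{thm:uat})\\
Arbitrary & coisometric, $\dim\le n$ & any & near-best rate (Theorem~\ref{thm:rate})\\
Finite poset & surjective & any & classification (Theorem~\ref{thm:poset})\\
Finite rooted forest & any feature functor & any & density (Theorem~\ref{thm:poset})\\
\hline
\end{tabular}
\end{table}

Our contributions are the following.
\begin{enumerate}
\item We prove a UAT for coisometric inputs that needs no measure on the category and no assumption on the target. It uses one additional layer, the tensor gate.
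\item We show that exact equivariance costs only a constant factor in the error and a dimensional factor in the degree, whatever the category and the target.
\item We prove converses. The class of transports is maximal, an additional layer is necessary, and the finite posets that admit all surjective inputs are characterized by a separation condition.
\end{enumerate}

The closest earlier result is \cite{M25}. Its sequel \cite{M26} restates the categorical UAT with the same hypotheses and proves UATs for finite groups acting on posets. The coalgebraic UAT of \cite{Mas} also rests on symmetrization. For compact groups, polynomial layers are used in \cite{Yar,LK}, and rates for several group-equivariant architectures are obtained in \cite{Sie}. Nonlinear maps commuting with quiver representations appear in dynamics \cite{NSR}. Our tools have classical sources: de la Vall\'ee Poussin kernels and the passage between spheres and balls \cite{DX}, the compatibility of polynomial expansions on a ball with ridge functions \cite{LS}, and the use of junction trees for consistent marginals \cite{Vor}. What we add is their use for preserving naturality under non-invertible arrows, together with the converses.

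Section~\ref{sec:cenn} fixes the networks. Section~\ref{sec:uat} states the theorems and outlines the main proof, and Section~\ref{sec:conc} concludes. The appendices contain the full proofs, the specializations and the counterexamples.

\section{Category-Equivariant Neural Networks with Tensor Gates}\label{sec:cenn}

\subsection{Feature functors and continuous equivariance}

Throughout, $\C$ is a small category. A \emph{functor} goes from $\C^{op}$ to real Banach spaces and bounded linear maps. Thus an arrow $u:b\to a$, with source $s(u)=b$, gives a \emph{transport} $X(u):X(a)\to X(b)$. We write $I(a)$ for the set of arrows into $a$. A functor is \emph{finite-dimensional} if each $X(a)$ is; the dimensions may be unbounded.

\begin{definition}[Feature functors \cite{M25}]
A \emph{feature functor} has the form
\[
X(a)=C(\Omega(a),E_X(a)),\qquad X(u)x=L^X_u\circ x\circ\pi_u .
\]
The \emph{fiber functor} $E_X$ is finite-dimensional, with transports $L^X_u$. The bases $\Omega(a)$ are nonempty compact subsets of Euclidean spaces, and the maps $\pi_u:\Omega(b)\to\Omega(a)$ are functorial continuous injections.\footnote{Injectivity follows from the mixed-base law of \cite{M25}, which gives $\pi_u$ a left inverse.}
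\end{definition}

\begin{definition}[Continuous equivariant maps \cite{M25}]
$\EqvCont(X,Y)$ consists of the families of continuous, possibly nonlinear, maps $\Phi_a:X(a)\to Y(a)$ that are \emph{natural}:
\[
Y(u)\circ\Phi_a=\Phi_b\circ X(u)\qquad(u:b\to a).
\]
Its topology is given by the seminorms $\max_{a\in F}\sup_{x\in K_a}\|\Phi_a(x)\|$, where $F$ is a finite set of objects and each $K_a\subset X(a)$ is compact.
\end{definition}

\subsection{CENNs and compilation}

In the \emph{measured setting} of \cite{M25}, the hom-sets are second-countable, locally compact and Hausdorff. They carry Radon measures whose sum $\mu_a$ on $I(a)$ is $\sigma$-finite, and postcomposition pulls null sets back to null sets. The functors $X,Y$ are feature functors, $L_u$ and $\pi_u(y)$ are continuous in $u$ and $(u,y)$, and $\|L^X_u\|$, $\|L^Y_u\|$ are essentially bounded on each $I(a)$.

The \emph{arrow bundle} $Z_\downarrow(a)$ consists of the essentially bounded families $(z_u)_{u\in I(a)}$ with $z_u\in Z(s(u))$, modulo null sets. Its transports and the lift $\Delta_Z:Z\Rightarrow Z_\downarrow$ are
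\[
(Z_\downarrow(w)z)_u=z_{w\circ u},\qquad \Delta_Zz=(Z(u)z)_u .
\]
A uniformly Lipschitz family $H_b:Z(b)\to Z'(b)$, natural or not, has a natural \emph{componentwise lift} $H_\downarrow z=(H_{s(u)}(z_u))_u$.

Fix a nonpolynomial Lipschitz activation $\alpha$. The class $\CENN_\alpha(X,Y)$ of \cite{M25} consists of finite compositions of these lifts, of convolutions (which are affine natural maps), and of gates $z\mapsto\alpha(\varsigma(z))z$, where $\varsigma$ is a natural map to the scalar functor $a\mapsto C(\Omega(a),\R)$.

Assumption (EC) provides a linear natural convolution $R:Y_\downarrow\Rightarrow Y$ with
\begin{equation}\label{eq:EC}
R\circ\Delta_Y=\Id,\qquad \|R_ay\|\le\int_{I(a)}G_a(u)\|y_u\|\,d\mu_a(u),\qquad G_a\in L^1(\mu_a).
\end{equation}
Theorem~1 of \cite{M25} states that $\CENN_\alpha(X,Y)$ is dense under (EC), an approximate identity condition (SI), and a separation condition on $X$.

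The following weakening of (EC) asks for a retraction only on part of the arrow bundle.

\begin{definition}[Relative compilation]
Suppose that every $I(a)$ is finite, with counting measure, and let $\D$ be a subcategory containing all objects. Let $Y^\D_\downarrow\subset Y_\downarrow$ be the subfunctor of families with $y_{u\circ v}=Y(v)y_u$ whenever $v$ lies in $\D$. We say that $Y$ satisfies $(\mathrm{EC}_\D)$ if there is a bounded linear natural $R:Y^\D_\downarrow\Rightarrow Y$ with $R\circ\Delta_Y=\Id$.
\end{definition}

If $\D$ has only identity arrows, this is the retraction required by (EC). If $\D=\C$, it holds for every $Y$, with $Ry=y_{\Id}$.

\subsection{Tensor gates and coisometric inputs}

\begin{definition}[Tensor CENN]
Let $Z$ be finite-dimensional, and let $\R$ denote the constant functor. The \emph{tensor gate} of degree $m\ge1$ is
\[
\Gamma_m:Z\Rightarrow(\R\oplus Z)^{\otimes m},\qquad z\mapsto(1,z)^{\otimes m}.
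\]
A \emph{tensor CENN} of degree $m$ is a composite $\Lambda\circ\Gamma_m\circ A$, where $A:X\Rightarrow Z$ and $\Lambda:(\R\oplus Z)^{\otimes m}\Rightarrow Y$ are bounded, linear and natural. The class of all tensor CENNs is $\TC(X,Y)$.
\end{definition}

Informally, a scalar gate multiplies a feature by an invariant, whereas a tensor gate multiplies features by one another. For feature functors with one-point bases and counting measures, $A$ and $\Lambda$ are category convolutions with kernels supported on identity arrows.

A linear map $q$ between Euclidean spaces is a \emph{coisometry} if $qq^*=\Id$. Examples are orthogonal maps, deletion of coordinates, normalized sum pooling, and orthogonal projections onto arbitrary subspaces.

\begin{definition}[Coisometric functors]
A finite-dimensional functor is \emph{coisometric} if its spaces admit inner products for which every nonzero transport is a coisometry.

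A functor $X$ is \emph{approximated by} a class $\mathcal Z$ of finite-dimensional functors if, for all $F$, $(K_a)$ and $\delta>0$, there are $Z\in\mathcal Z$ and bounded linear natural maps $A:X\Rightarrow Z$, $B:Z\Rightarrow X$ such that $\|B_aA_ax-x\|<\delta$ for $a\in F$ and $x\in K_a$. It is \emph{approximately coisometric} if it is approximated by coisometric functors.
\end{definition}

The second notion accommodates function spaces; Lemma~\ref{lem:sample} and Proposition~\ref{prop:group} verify it for feature functors.

\section{Category-Equivariant Universal Approximation}\label{sec:uat}

\begin{theorem}[Universal approximation]\label{thm:uat}
Let $\C$ be a small category.
\begin{enumerate}
\item[(a)] If $X$ is approximately coisometric, then $\TC(X,Y)$ is dense in $\EqvCont(X,Y)$ for every functor $Y$.
\item[(b)] Density also holds if every $I(a)$ is finite and, for some $\D$, the restriction $X|_\D$ is approximately coisometric and $Y$ satisfies $(\mathrm{EC}_\D)$.
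\item[(c)] In the measured setting, \textup{(EC)} alone makes $\CENN_\alpha(X,Y)$ dense. The networks $R\circ H_\downarrow\circ\Delta_X$ suffice, where each $H_b$ is an $\alpha$-network with one hidden layer and all but finitely many $H_b$ vanish.
\end{enumerate}
\end{theorem}

Part (a) is the main result, and (b) interpolates between it and compilation. Part (c) recovers the theorem of \cite{M25} without (SI) or separation.

For a continuous map $f$ from a Euclidean space to a Banach space, put
\[
\|f\|_r=\sup_{|x|\le r}\|f(x)\|,\qquad
e_m(f;r)=\inf\{\|f-g\|_r: g\text{ a polynomial of degree}\le m\}.
\]
No equivariance is required of $g$.

\begin{theorem}[Near-best approximation]\label{thm:rate}
Let $m,n\ge1$ and $r>0$. Let $X$ be coisometric, with the corresponding inner products, and suppose $\dim X(a)\le n$ for all $a$. For every $Y$ and every $\Phi\in\EqvCont(X,Y)$ there is a tensor CENN $\Psi=\Lambda\circ\Gamma_{(2n+1)m}$, depending linearly on $\Phi$, such that
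\[
\|\Phi_a-\Psi_a\|_r\le 6\,e_m(\Phi_a;r)\qquad\text{for every object }a.
\]
\end{theorem}

Thus every polynomial approximation rate on a ball transfers to equivariant networks. Corollary~\ref{cor:width} gives a corresponding lower bound on the number of parameters.

We regard a poset $P$ as a category with an arrow $b\to a$ when $b\le a$. Components of a subset of $P$ are taken in its comparability graph. The \emph{junction condition} is:
\begin{quote}
(J) For every $p\in P$, distinct components of $P_{>p}$ lie in distinct components of $P\setminus P_{\le p}$.
\end{quote}

\begin{theorem}[Posets]\label{thm:poset}
For a finite poset $P$, the following are equivalent.
\begin{enumerate}
\item[(i)] $P$ satisfies \textup{(J)}.
\item[(ii)] $\TC(X,Y)$ is dense for every feature functor $X$ with surjective fiber transports and every $Y$.
\item[(iii)] Locally Lipschitz natural maps are dense in $\EqvCont(X,Y)$ whenever $X$ has surjective transports and all $X(a),Y(a)$ have dimension at most one.
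\end{enumerate}
If $P$ is a rooted forest, meaning that every $P_{\le a}$ is a chain, then $\TC(X,Y)$ is dense for every feature functor $X$ and every $Y$.
\end{theorem}

\begin{theorem}[Sharpness]\label{thm:sharp}
\begin{enumerate}
\item[(a)] Let $T$ be any nonzero linear map between Euclidean spaces that is not a coisometry. There are a finite category, a functor $X$ whose transports are composites of $T$ and coisometries, and a one-dimensional $Y$, such that locally Lipschitz natural maps are not dense in $\EqvCont(X,Y)$.
\item[(b)] There are a five-element poset, a coisometric $X$ and a finite-dimensional $Y$ such that $\CENN_\alpha(X,Y)$ is not dense for any $\alpha$.
\end{enumerate}
\end{theorem}

\paragraph{Proof outline of Theorems~\ref{thm:uat} and \ref{thm:rate}.}

\emph{Step 0 (Reduction to natural polynomials).} It suffices to approximate by natural polynomials on finite-dimensional functors.

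\emph{Step 1 (A kernel on the sphere).} We build a rotation-equivariant polynomial operator on $S^n$ that reproduces degree $m$ and has norm at most $\sqrt e$.

\emph{Step 2 (Descent to balls).} Every ball of dimension at most $n$ is a projection of this one sphere. The operator descends to all these balls and commutes with every coisometry between them.

\emph{Step 3 (Naturality and rates).} Applying the operator at each object preserves naturality, after a correction for zero transports. This proves Theorem~\ref{thm:rate}.

\emph{Step 4 (Unbounded dimensions).} We express the operator through radial Fourier multipliers, which make sense in every dimension. Their kernels have compact support, so no growth condition on $\Phi$ is needed. This proves (a).

\emph{Step 5 (Compilation).} Composing with a retraction gives (b) and (c).

\section{Conclusion}\label{sec:conc}

Categorical universality does not require averaging in the target. A compatible Euclidean structure on the input is enough, and it yields near-best rates. Over a finite poset, such a structure exists for all surjective inputs when (J) holds; when (J) fails, no locally Lipschitz architecture is universal for all of them.

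Our converses concern classes of transports and classes of posets. We do not characterize the individual pairs $(X,Y)$ for which density holds, nor the finite posets that admit all inputs without a surjectivity assumption.

\appendix

\section{Proof of the Approximation Theorems}

\subsection{Proof Step 0}

A \emph{natural polynomial} on a finite-dimensional functor is a natural family of polynomial maps of bounded degree.

\begin{lemma}[Reduction]\label{lem:red}
A natural polynomial $\Theta:Z\Rightarrow Y$ of degree at most $m$ has the form $\Lambda\circ\Gamma_m$. If $X$ is approximated by $\mathcal Z$, and natural polynomials are dense in $\EqvCont(Z,Y)$ for each $Z\in\mathcal Z$, then $\TC(X,Y)$ is dense.
\end{lemma}

\begin{proof}
The homogenizations $(t,z)\mapsto t^m\Theta_a(z/t)$ form a natural homogeneous polynomial on $\R\oplus Z$. By the polarization formula, the associated symmetric $m$-linear maps are natural. They define $\Lambda$.

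Fix $\Phi,F,(K_a)$ and $\varepsilon$. By compactness there is $\delta>0$ such that $\|\Phi_a(x')-\Phi_a(x)\|<\varepsilon$ whenever $a\in F$, $x\in K_a$ and $\|x'-x\|<\delta$. Choose $Z,A,B$ for this $\delta$, and a natural polynomial $\Theta$ within $\varepsilon$ of $\Phi\circ B$ on the sets $A_aK_a$. Then $\Theta\circ A$ is within $2\varepsilon$ of $\Phi$ on the sets $K_a$. \qed
\end{proof}

\begin{lemma}[Natural sampling]\label{lem:sample}
Let $X$ be a feature functor on a category with finitely many objects. Suppose that the bases lie in one Euclidean space and that the $\pi_u$ are inclusions. Then $X$ is approximated by finite-dimensional functors, which can be taken coisometric if $E_X$ is coisometric.
\end{lemma}

\begin{proof}
Let $\Omega=\bigcup_a\Omega(a)$ and $\eta>0$. For $y\in\Omega$, let $N_y$ be the open $\eta$-ball about $y$ in $\Omega$, with every $\Omega(a)$ not containing $y$ removed. Choose a finite subcover $(N_{y_j})$ and a subordinate partition of unity $(\rho_j)$. Then $\rho_j$ vanishes on $\Omega(a)$ unless $y_j\in\Omega(a)$. Put
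\[
Z(a)=\bigoplus_{j:\,y_j\in\Omega(a)}E_X(a),\qquad A_ax=(x(y_j))_j,\qquad B_az=\sum_j\rho_jz_j .
\]
For $u:b\to a$, let $Z(u)$ delete the summands with $y_j\notin\Omega(b)$ and apply $L^X_u$ to the others. This functor is coisometric if $E_X$ is. The map $A$ is natural, and $B$ is natural by the vanishing property of $\rho_j$. Finally, $\|B_aA_ax-x\|$ is at most the modulus of continuity of $x$ at $\eta$. By the Arzel\`a--Ascoli theorem, this tends to zero uniformly on compact sets. \qed
\end{proof}

In particular, each space $C(\Omega,E)$ has finite-rank linear contractions $\Pi=BA$ that approximate the identity on any given compact set.

\subsection{Proof Step 1}

Fix $m,n\ge1$ and put $M=(2n+1)m$. Let $\mathcal P_j$ be the space of restrictions to $S^n\subset\R^{n+1}$ of real polynomials of degree at most $j$. We use two standard facts \cite[Chapter~1]{DX}. First,
\begin{equation}\label{eq:dim}
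d_j:=\dim\mathcal P_j=\frac{2j+n}{n!}\prod_{i=1}^{n-1}(j+i).
\end{equation}
Second, an integral operator with a continuous $O(n+1)$-invariant kernel acts by a scalar on each space of spherical harmonics, and so preserves every $\mathcal P_j$.

\begin{lemma}[Spherical operator]\label{lem:sphere}
There is an integral operator $V$ with a scalar $O(n+1)$-invariant kernel, acting on continuous Banach-valued functions on $S^n$, with the following properties. Its values are polynomials of degree at most $M$. It fixes polynomials of degree at most $m$. Its norm for the supremum norm is at most $\sqrt e$.
\end{lemma}

\begin{proof}
Use normalized surface measure, and let $\kappa_j$ be the reproducing kernel of $\mathcal P_j$. It is $O(n+1)$-invariant, so
$\int\kappa_j(p,p')^2\,dp'=\kappa_j(p,p)=d_j$.
Put $k=nm$ and
\[
Vg(p)=\frac1{d_k}\int_{S^n}\kappa_k(p,p')\,\kappa_{k+m}(p,p')\,g(p')\,dp' .
\]
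This has degree at most $2k+m=M$. If $g$ has degree at most $m$, then $\kappa_{k+m}$ reproduces $\kappa_k(p,\cdot)g$, and hence $Vg(p)=g(p)$. By the Cauchy--Schwarz inequality and \eqref{eq:dim},
\[
\|V\|\le(d_{k+m}/d_k)^{1/2}\le(1+m/k)^{n/2}\le\sqrt e. \tag*{\qed}
\]
\end{proof}

\subsection{Proof Step 2}

\begin{lemma}[Operators commuting with coisometries]\label{lem:ball}
For each Euclidean space $E$ of dimension at most $n$ there is a linear operator $V_E$, from continuous Banach-valued functions on $E$ to polynomials of degree at most $M$, such that:
\begin{enumerate}
\item[(1)] $V_E$ fixes constants, and $V_E(L\circ f)=L\circ V_Ef$ for bounded linear $L$;
\item[(2)] $V_E(f\circ q)=(V_{E'}f)\circ q$ for every coisometry $q:E\to E'$;
\item[(3)] $\|V_Ef\|_1\le\sqrt e\,\|f\|_1$ and $\|f-V_Ef\|_1\le(1+\sqrt e)\,e_m(f;1)$;
\item[(4)] $V_E$ does not raise the degree of a scalar polynomial.
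\end{enumerate}
Here $\|\cdot\|_1$ is the supremum norm on the unit ball.
\end{lemma}

\begin{proof}
Choose a coisometry $\theta:\R^{n+1}\to E$. Since $\ker\theta\ne0$, it maps $S^n$ onto the unit ball of $E$. The function $f\circ\theta$ is invariant under $O(\ker\theta)$, and therefore so is $V(f\circ\theta)$. Average a polynomial representing the latter over $O(\ker\theta)$. The result is a polynomial in $\theta p$ and $|p^\perp|^2$, where $p^\perp$ is the component of $p$ in $\ker\theta$. On the sphere, $|p^\perp|^2=1-|\theta p|^2$. Hence there is a unique polynomial $V_Ef$, of no larger degree, with
\[
(V_Ef)\circ\theta=V(f\circ\theta)\quad\text{on }S^n .
\]
Two choices of $\theta$ differ by an element of $O(n+1)$, so $V_E$ does not depend on the choice. Using $q\theta$ to compute $V_{E'}$ gives (2).

Properties (1) and (4) and the norm bound are inherited from $V$, as is the reproduction of polynomials $g$ of degree at most $m$. The error bound follows from $f-V_Ef=(f-g)-V_E(f-g)$. \qed
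\end{proof}

\subsection{Proof Step 3}

\begin{lemma}[Naturality is preserved]\label{lem:nat}
Let $X$ be coisometric and $\Phi\in\EqvCont(X,Y)$. Suppose that operators $U_{X(a)}$ take values in polynomials of degree at most $M$ and satisfy \textup{(1)} and \textup{(2)}. Put
\[
\Theta_a=U_{X(a)}\Phi_a,\qquad \Psi_a=\Theta_a-\Theta_a(0)+\Phi_a(0).
\]
Then $\Psi$ is a natural polynomial, and $\|\Phi_a-\Psi_a\|_1\le2\|\Phi_a-\Theta_a\|_1$.
\end{lemma}

\begin{proof}
Let $u:b\to a$, and note that $Y(u)\Phi_a(0)=\Phi_b(0)$. If $X(u)$ is a coisometry, then
\[
Y(u)\Theta_a=U_{X(a)}(Y(u)\Phi_a)=U_{X(a)}(\Phi_b\circ X(u))=\Theta_b\circ X(u),
\]
and the same identity follows for $\Psi$. If $X(u)=0$, then $Y(u)\Phi_a$ is constant, and so is $Y(u)\Theta_a$ by (1). Thus $Y(u)\Psi_a=\Phi_b(0)=\Psi_b(0)$, as required. The estimate is the triangle inequality. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:rate}]
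The dilation $x\mapsto rx$ is natural, so we may take $r=1$. Apply Lemma~\ref{lem:nat} to the operators $V_E$. Since $2(1+\sqrt e)<6$, property (3) gives the estimate, and Lemma~\ref{lem:red} gives the network. \qed
\end{proof}

The next lower bound is the standard argument for continuous widths \cite{DHM}.

\begin{corollary}[Number of parameters]\label{cor:width}
In Theorem~\ref{thm:rate}, suppose that $\C$ has finitely many objects and that $Y$ is finite-dimensional. Let $h(m)$ be the dimension of the space of natural polynomials $X\Rightarrow Y$ of degree at most $m$. Measure errors by $\|\Phi\|=\max_a\|\Phi_a\|_1$. For $\beta>0$, let $\mathcal A$ consist of the $\Phi\in\EqvCont(X,Y)$ with $\|\Phi\|\le1$ and $e_j(\Phi_a;1)\le(j+1)^{-\beta}$ for all $a$ and all $j\ge0$.

Then tensor CENNs with $h((2n+1)m)$ linear parameters achieve error $6m^{-\beta}$ on $\mathcal A$. Every method that encodes $\mathcal A$ continuously by fewer than $h(m)$ real numbers has worst-case error at least $m^{-\beta}$, whatever its decoder.
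\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:rate}. The natural polynomials of degree at most $m$ and norm $m^{-\beta}$ form a sphere of dimension $h(m)-1$ inside $\mathcal A$. By the Borsuk--Ulam theorem, two antipodal points receive the same code. One of them is decoded with error at least $m^{-\beta}$. \qed
\end{proof}

\subsection{Proof Step 4}

The topology tests only finitely many objects, but an approximant must be natural at all of them. We therefore extend the operators to dimensions above $n$.

Let $\mathcal H$ be the set of even entire functions $h$ on $\mathbb C$ that are real on $\R$, decay there faster than every power, and satisfy $|h(z)|\le Ce^{C'|\operatorname{Im}z|}$ for some constants $C,C'$.

\begin{lemma}[Radial multipliers]\label{lem:mult}
For $h\in\mathcal H$ and a Euclidean space $E$, the function $\xi\mapsto h(|\xi|)$ is the Fourier transform of a real, even, smooth, compactly supported density $\psi^h_E$.\footnote{For $E=0$, this means the point mass $h(0)$.} For every coisometry $q:E\to E'$ and every continuous $f$ on $E'$,
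\[
(f\circ q)*\psi^h_E=(f*\psi^h_{E'})\circ q .
\]
\end{lemma}

\begin{proof}
Since $h$ is even, $\zeta\mapsto h(\sqrt{\zeta\cdot\zeta})$ is entire on the complexification of $E$. Moreover,
\[
|\operatorname{Im}\sqrt{\zeta\cdot\zeta}|^2=\tfrac12\bigl(|\zeta\cdot\zeta|-\operatorname{Re}(\zeta\cdot\zeta)\bigr)\le|\operatorname{Im}\zeta|^2 .
\]
By the Paley--Wiener--Schwartz theorem \cite[Theorem~7.3.1]{Hor}, an entire function bounded by $Ce^{C'|\operatorname{Im}\zeta|}$ is the Fourier transform of a compactly supported distribution. Rapid decay on $E$ makes this distribution smooth. The pushforward of $\psi^h_E$ under $q$ has Fourier transform $h(|q^*\eta|)=h(|\eta|)$, so it equals $\psi^h_{E'}$. This gives the identity. \qed
\end{proof}

\begin{lemma}[Extension to all dimensions]\label{lem:all}
Let $h\in\mathcal H$ with $h(0)=1$. There are operators $U_E$, for all Euclidean spaces $E$, that take values in polynomials of degree at most $M$, satisfy \textup{(1)} and \textup{(2)}, and obey
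\begin{equation}\label{eq:agree}
U_Ef=V_E(f*\psi^h_E)\qquad\text{whenever }\dim E\le n .
\end{equation}
\end{lemma}

\begin{proof}
Write $V_\R g(t)=\sum_{j=0}^M\lambda_j(g)t^j$, where the $\lambda_j$ are finite signed measures on $[-1,1]$. By (2) applied to $t\mapsto-t$, the measure $\lambda_j$ has parity $(-1)^j$. By (4), it annihilates polynomials of degree less than $j$. Hence
\[
c_j(z)=(iz)^{-j}\int e^{izt}\,d\lambda_j(t)
\]
is entire and even, real on $\R$, and bounded by a multiple of $e^{|\operatorname{Im}z|}$. Thus $c_jh\in\mathcal H$, and we may define
\[
U_Ef(x)=\sum_{j=0}^M D^j\bigl(f*\psi^{c_jh}_E\bigr)(0)[x,\dots,x].
\]
These operators commute with bounded linear maps of the values. They satisfy (2) by Lemma~\ref{lem:mult} and the chain rule. They fix constants, because $c_0(0)h(0)=\lambda_0(1)=1$.

Let $\dim E\le n$. For fixed $x$, each side of \eqref{eq:agree} is the integral of $f$ against a compactly supported scalar measure. It therefore suffices to compare them on $f=e^{i\langle\xi,\cdot\rangle}$. For $\xi=0$, both sides equal $1$. For $\xi\ne0$ we have $f*\psi^h_E=h(|\xi|)f$, and $f$ factors through the coisometry $\langle\xi/|\xi|,\cdot\rangle:E\to\R$. By (2) for $V_E$,
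\[
V_E(f*\psi^h_E)(x)=h(|\xi|)\sum_{j=0}^Mc_j(|\xi|)\,(i\langle\xi,x\rangle)^j=U_Ef(x). \tag*{\qed}
\]
\end{proof}

\begin{proof}[of Theorem~\ref{thm:uat}(a)]
By Lemma~\ref{lem:red}, we may assume that $X$ is coisometric and approximate by natural polynomials. Fix $\Phi,F,(K_a)$ and $\varepsilon$. After a dilation, each $K_a$ lies in the unit ball. Choose $n\ge1$ with $\dim X(a)\le n$ for $a\in F$. By the Weierstrass theorem, which extends to Banach-valued functions by partitions of unity, choose $m$ with $e_m(\Phi_a;1)<\varepsilon$ for $a\in F$.

Let $h_1$ be the Fourier transform of an even smooth bump on $\R$ of integral one, and put $h(z)=h_1(\delta z)$. Then $\psi^h_E$ is a rescaling of the compactly supported density $\psi^{h_1}_E$, whose integral is one. For small $\delta$ we thus have $\|\Phi_a*\psi^h_{X(a)}-\Phi_a\|_1<\varepsilon$ for $a\in F$. By \eqref{eq:agree} and (3),
\[
\|\Phi_a-U_{X(a)}\Phi_a\|_1\le(1+2\sqrt e)\,\varepsilon\qquad(a\in F).
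\]
Lemma~\ref{lem:nat} gives a natural polynomial on all of $\C$ with at most twice this error. \qed
\end{proof}

\subsection{Proof Step 5 (last step)}

Both arguments below follow the compilation step of \cite{M25}.

\begin{proof}[of Theorem~\ref{thm:uat}(b)]
Fix $\Phi,F,(K_a)$. Part (a), applied to $\D$, gives a finite-dimensional functor $Z$ on $\D$, a linear natural $A:X|_\D\Rightarrow Z$, and a natural polynomial $\Theta:Z\Rightarrow Y|_\D$, such that $\Theta\circ A$ is within $\varepsilon$ of $\Phi$ on the finitely many sets $X(u)K_a$ with $a\in F$, $u\in I(a)$.

The definition of $Z^\D_\downarrow$ uses only the transports of $Z$ along $\D$, and it gives a finite-dimensional functor on $\C$. The maps
\[
A_\downarrow\circ\Delta_X:X\Rightarrow Z^\D_\downarrow,\qquad R\circ\Theta_\downarrow:Z^\D_\downarrow\Rightarrow Y
\]
are well defined because $A$ and $\Theta$ are natural on $\D$. They are natural on $\C$ because componentwise lifts commute with reindexing. The first is linear and the second polynomial, so their composite is a tensor CENN. Since
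\[
\Phi_a(x)=R_a\bigl((\Phi_{s(u)}(X(u)x))_u\bigr),
\]
its error on $K_a$ is at most $\|R_a\|\varepsilon$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:uat}(c)]
Fix $\Phi,F,(K_a)$ and $\varepsilon$. By continuity and essential boundedness of the transports, there are $N>0$ and closed conull sets $I'(a)\subset I(a)$ such that
\[
\|X(u)x\|\le N,\qquad \|\Phi_{s(u)}(X(u)x)\|=\|Y(u)\Phi_a(x)\|\le N
\]
for $a\in F$, $u\in I'(a)$ and $x\in K_a$. The finite measure $G_a\mu_a$ is carried by countably many hom-sets, each $\sigma$-compact. Hence some compact $J_a\subset I'(a)$ carries all but $\varepsilon$ of it.

Let $K_b^+$ be the union of the sets $X(u)K_a$ over $a\in F$ and $u\in J_a$ with $s(u)=b$. It is compact by joint continuity. It is empty for all but finitely many $b$, since a compact subset of $I(a)$ meets finitely many hom-sets. When it is empty, put $H_b=0$.

Otherwise, choose a finite-rank contraction $\Pi$ of $X(b)$ with $\|\Phi_b\circ\Pi-\Phi_b\|<\varepsilon$ on $K_b^+$. Let $c:Y(b)\to Y(b)$ be the fiberwise metric projection onto the ball of radius $N$; it is $1$-Lipschitz. On the compact ball of radius $N$ in the range of $\Pi$, approximate $c\circ\Phi_b$ within $\varepsilon$ by a finite sum
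\[
g(z)=\sum_j\alpha(\ell_j(z)+t_j)\,y_j,\qquad \ell_j\text{ linear},\quad t_j\in\R,\quad y_j\in Y(b).
\]
This is possible by a partition of unity and the theorem of \cite{LLPS}, by which the functions $\alpha(\ell(z)+t)$ span a dense subspace of the continuous functions on a compact subset of $\R^d$.

Put $H_b=g\circ\Pi$. This map is Lipschitz, is bounded by $N+\varepsilon$ on the ball of radius $N$, and is within $2\varepsilon$ of $\Phi_b$ on $K_b^+$. Splitting the integral in \eqref{eq:EC} over $J_a$ and its complement gives
\[
\sup_{x\in K_a}\|(R\circ H_\downarrow\circ\Delta_X)_a(x)-\Phi_a(x)\|
\le2\varepsilon\|G_a\|_{L^1}+(2N+\varepsilon)\varepsilon .
\]
The constant $N$ does not depend on $\varepsilon$, so density follows. \qed
\end{proof}

\section{Specializations for Continuous and Discrete Structures}

\subsection{Compact symmetries of the base}

\begin{proposition}\label{prop:group}
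Let $X$ be a feature functor on any small category, with a common base $\Omega$. Suppose that every $\pi_u$ comes from a compact group $G$ acting continuously on $\Omega$, and that $E_X$ is coisometric. Then $X$ is approximately coisometric, so $\TC(X,Y)$ is dense for every $Y$.
\end{proposition}

\begin{proof}
Let $K\subset C(\Omega)$ be a compact set containing the scalar coordinates of all elements of the given sets $K_a$. Choose a finite-rank operator $\Pi$ within $\delta$ of the identity on the compact set $GK$. By the Peter--Weyl theorem, the union of the finite-dimensional $G$-invariant subspaces is dense in $C(\Omega)$. After a small perturbation, we may thus assume that $\Pi$ takes values in one such subspace $W$, with error at most $2\delta$.

The average $\bar\Pi=\int_Gg\Pi g^{-1}\,dg$ maps $C(\Omega)$ equivariantly to $W$ and is within $2\delta$ of the identity on $K$. Give $W$ an invariant inner product. Then $Z(a)=W\otimes E_X(a)$ is a coisometric subfunctor of $X$. Take $A=\bar\Pi\otimes\Id$, let $B$ be the inclusion, and let $\delta$ be small. \qed
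\end{proof}

The action need not be transitive. The trivial group gives sheaves with a common base and coisometric fiber transports, over any cell complex.

\subsection{Posets/Lattices}

\begin{lemma}[Junction forest]\label{lem:forest}
If a finite poset $P$ satisfies \textup{(J)}, there is a forest $T$ with vertex set $P$ whose edges join comparable elements and in which every $P_{\ge p}$ induces a connected subgraph.

Consequently, if $\mathcal Q$ is a set-valued functor on $P^{op}$ with nonempty values and surjective transports, every element of any $\mathcal Q(a_0)$ extends to a compatible family $(Q_a)_{a\in P}$.
\end{lemma}

\begin{proof}
Treat the elements in an order in which larger elements come first. At the turn of $p$, join it to one element of each component of $P_{>p}$. All earlier edges are comparabilities within $P\setminus P_{\le p}$. By (J), the chosen elements lie in different trees, so no cycle is created.

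By induction, each $P_{\ge a}$ with $a>p$ is connected in $T$. Any two comparable elements of $P_{>p}$ lie in one such set. Hence each component of $P_{>p}$ is connected in $T$, and so is $P_{\ge p}$.

For the second claim, start from the given element, and from an arbitrary element at one vertex of every other tree. Propagate along the edges, taking images downwards and choosing preimages upwards. For fixed $b$, the image of $Q_a$ in $\mathcal Q(b)$ is the same at the two ends of every edge within $P_{\ge b}$. By connectedness, it equals $Q_b$ for all $a\ge b$. \qed
\end{proof}

\begin{lemma}[Compatible geometry]\label{lem:geom}
Let $X$ be a feature functor on a finite poset satisfying \textup{(J)}. Then $X$ is approximated by finite-dimensional functors. If its fiber transports are surjective, it is approximately coisometric.
\end{lemma}

\begin{proof}
By the Tietze theorem, $a\mapsto C(\Omega(a),\R^k)$ has surjective transports. So Lemma~\ref{lem:forest} extends the coordinate map of any one base to a compatible family of maps on all bases. Stacking these families embeds all bases in one Euclidean space, in such a way that the $\pi_u$ become inclusions. Lemma~\ref{lem:sample} now gives the first claim.

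For the second, it remains to show that $E_X$ is coisometric. Let $\mathcal Q(a)$ be the set of positive definite matrices on $E_X(a)$, where a fiber transport $L$ acts by $Q\mapsto LQL^{\mathsf T}$. This map is surjective. Indeed, if $S$ is a right inverse of $L$ and $Q_0$ is positive semidefinite with range $\ker L$, then $SQS^{\mathsf T}+Q_0$ is a positive definite preimage of $Q$.

Take a compatible family $(Q_a)$, and give $E_X(a)$ the inner product with matrix $Q_a^{-1}$. A transport $L:E_X(a)\to E_X(b)$ then has adjoint $L^*=Q_aL^{\mathsf T}Q_b^{-1}$, so $LL^*=\Id$. \qed
\end{proof}

\begin{lemma}[Scaling obstruction]\label{lem:scale}
Let $\sigma>0$ with $\sigma\ne1$. If $g:\R\to\R$ is locally Lipschitz and $g(\sigma t)=\sigma^{1/2}g(t)$ for all $t$, then $g=0$.
\end{lemma}

\begin{proof}
We have $g(0)=0$. Replacing $\sigma$ by $1/\sigma$ if necessary, assume $\sigma<1$. Then $|g(t)|=\sigma^{-k/2}|g(\sigma^kt)|=O(\sigma^{k/2})$ as $k\to\infty$. \qed
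\end{proof}

\begin{proof}[of the equivalence in Theorem~\ref{thm:poset}]
Lemma~\ref{lem:geom} and Theorem~\ref{thm:uat}(a) give (i)$\Rightarrow$(ii). Tensor CENNs are locally Lipschitz, so (ii)$\Rightarrow$(iii).

Suppose that (J) fails at $p$. Choose $a_1,a_2$ in distinct components of $P_{>p}$ that are connected in $P\setminus P_{\le p}$. Let $Q$ be the component of $a_1$ in $P_{>p}$. The set $U=P\setminus P_{<p}$ is upward closed, and $p$ is minimal in it.

For $\lambda>0$, put $X_\lambda(a)=\R$ for $a\in U$ and $X_\lambda(a)=0$ otherwise. For $b<a$ in $U$, let the transport be multiplication by $\lambda$ if $b=p$ and $a\in Q$, and the identity otherwise. This is a functor: if $c<b<a$ lie in $U$, then $b\ne p$, and if $c=p$, then $a$ and $b$ lie in the same component of $P_{>p}$. All its transports are surjective.

Take $X=X_4$ and $Y=X_2$. The maps $\Phi_a(t)=|t|^{1/2}$, for $a\in U$, form a natural map. Let $\Psi$ be any natural map. Along a path from $a_1$ to $a_2$ in $P\setminus P_{\le p}$, all transports are identities. Hence $\Psi_{a_1}=\Psi_{a_2}=\Psi_p$. Naturality for $p<a_1$ then gives $\Psi_p(4t)=2\Psi_p(t)$. If $\Psi$ is locally Lipschitz, Lemma~\ref{lem:scale} gives $\Psi_p=0$, whereas $\Phi_p(1)=1$. Thus (iii) fails. \qed
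\end{proof}

If $P$ has a greatest element, each $P_{>p}$ is connected or empty. Thus (ii) holds for every finite lattice.

\subsection{Rooted forests}

We now prove the last assertion of Theorem~\ref{thm:poset}. A rooted forest satisfies (J), because the components of $P_{>p}$ are the subtrees at the children of $p$, and each is a component of $P\setminus P_{\le p}$. By Lemmas~\ref{lem:red} and \ref{lem:geom}, it suffices to prove that natural polynomials are dense when $X$ is finite-dimensional. Different trees impose no conditions on one another, so assume that $P$ is a tree with least element $o$.

Write $t_a=X(o\to a):X(a)\to X(o)$. For $S\subset X(o)$, the sets $X_S(a)=t_a^{-1}(S)$ are preserved by the transports. Call $w\in Y(o)$ \emph{attainable at} $x\in X(o)$ if $w=\Phi_o(x)$ for some natural family $\Phi:X_{\{x\}}\Rightarrow Y$. We use repeatedly that if $\Theta$ is a natural polynomial and $f$ is a scalar polynomial on $X(o)$, then $((f\circ t_a)\Theta_a)_a$ is a natural polynomial.

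\begin{lemma}[Interpolation at the root]\label{lem:root}
There is a finite set $\mathcal U$ of subspaces of $X(o)$ with the following property. Suppose that $w$ is attainable at $x$, and that a real polynomial $f$ vanishes on every $U\in\mathcal U$ with $x\notin U$. Then $f^Nw=\Theta_o$ for some $N\ge1$ and some natural polynomial $\Theta:X\Rightarrow Y$.
\end{lemma}

\begin{proof}
We use induction on $|P|$; the one-point case is trivial. For each child $c$ of $o$, let $\mathcal U_c$ be the set given by induction for the tree $P_{\ge c}$. Enlarge it so that it contains $X(c)$ and is closed under intersections. Let $\mathcal U$ consist of all $t_cU$ with $c$ a child and $U\in\mathcal U_c$.

Let $\Phi$ attain $w$ at $x$, let $f$ be as in the statement, and fix a child $c$. The set
\[
\mathcal I=\{g\in\R[X(c)]:\ gw=Y(o\to c)\circ\Theta_c\text{ for a natural polynomial }\Theta\text{ on }P_{\ge c}\}
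\]
is an ideal. We claim that $f\circ t_c$ vanishes at every complex zero $z$ of $\mathcal I$.

Let $U$ be the smallest member of $\mathcal U_c$ whose complexification contains $z$. Suppose that $x=t_cx'$ for some $x'\in U$. If $U'\in\mathcal U_c$ does not contain $x'$, then it does not contain $U$, so its complexification misses $z$. Hence some real linear form vanishes on $U'$ but not at $z$. Let $g$ be the product of these forms over all such $U'$. The vector $\Phi_c(x')$ is attainable at $x'$ for the tree $P_{\ge c}$, and $Y(o\to c)$ maps it to $w$. By induction, a power of $g$ lies in $\mathcal I$. This contradicts $g(z)\ne0$.

Therefore $x\notin t_cU$, so $f$ vanishes on $t_cU$, and $f(t_cz)=0$. This proves the claim. By Hilbert's Nullstellensatz, $(f\circ t_c)^N\in\mathcal I$ for all large $N$. Choose one $N$ for all children. The corresponding natural polynomials on the subtrees, together with $\Theta_o=f^Nw$, form a natural polynomial on $P$. \qed
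\end{proof}

The next lemma, with $S=X(o)$, completes the proof of Theorem~\ref{thm:poset}. Its last step is the usual localization argument for Stone--Weierstrass theorems for modules.

\begin{lemma}[Density over a tree]
For closed $S\subset X(o)$, every continuous natural $\Phi:X_S\Rightarrow Y$ can be approximated uniformly on compact sets by natural polynomials $X\Rightarrow Y$.
\end{lemma}

\begin{proof}
We use induction on $|P|$, for all $X$, $Y$ and $S$. Fix compact sets $K_a\subset X_S(a)$ and $\varepsilon>0$, and put $K=\bigcup_at_aK_a$.

Let $x\in K$. Apply Lemma~\ref{lem:root} with $f$ a product of linear forms and $f(x)=1$. This gives a natural polynomial $\Theta$ with $\Theta_o(x)=\Phi_o(x)$. On $X_{\{x\}}$, the difference $\Phi-\Theta$ takes values in the closed subfunctor $Y'(a)=\ker Y(o\to a)$. For each child $c$, apply the induction hypothesis to this difference on $P_{\ge c}$, with target $Y'$ and closed set $t_c^{-1}(x)$. The approximants, together with zero at $o$, form a natural polynomial on $P$. Adding $\Theta$, we obtain a natural polynomial $\Theta^x$ with
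\[
\|\Theta^x_a-\Phi_a\|<\varepsilon\quad\text{on }K_a\cap t_a^{-1}(x)\qquad(a\in P).
\]
By compactness, the same inequalities hold on $K_a\cap t_a^{-1}(N_x)$ for some open neighbourhood $N_x$ of $x$.

Choose a partition of unity $(\rho_j)$ on $K$ subordinate to finitely many $N_{x_j}$. Then $\sum_j(\rho_j\circ t_a)\Theta^{x_j}_a$ is within $\varepsilon$ of $\Phi_a$ on $K_a$. Replacing each $\rho_j$ by a sufficiently close polynomial gives a natural polynomial with error at most $2\varepsilon$. \qed
\end{proof}

\subsection{Sheaves/Graphs}

\begin{corollary}[Simplicial complexes]
The face poset of a finite simplicial complex satisfies the equivalent conditions of Theorem~\ref{thm:poset} if and only if the complex is the clique complex of a chordal graph. In particular, a simple graph, regarded as a $1$-complex, satisfies them if and only if it is a forest.
\end{corollary}

\begin{proof}
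Adjoining a least element, as in \cite{M25}, does not affect (J), so let $P$ be the poset of nonempty faces. By Gavril's theorem \cite{Gav}, the following are equivalent for a finite graph: it is chordal; it is the intersection graph of subtrees of a tree; its maximal cliques are the nodes of a tree in which those containing any given vertex form a subtree.

Assume (J), and complete the forest of Lemma~\ref{lem:forest} to a tree. Each vertex $v$ gives a subtree $P_{\ge v}$, and two vertices are adjacent exactly when their subtrees meet. So the $1$-skeleton is chordal. Pairwise intersecting subtrees of a tree have a common node, so every clique is a face.

Conversely, arrange the facets of a chordal clique complex in a tree as above. Two distinct components of $P_{>p}$ contain facets $a_1$ and $a_2$. Every facet on the tree path between them strictly contains $p$. Some two consecutive facets meet exactly in $p$, since otherwise $a_1$ and $a_2$ would be connected in $P_{>p}$. Delete the corresponding edge of the tree. A face contained in facets on both sides is contained in both ends of this edge, hence in $p$. Thus each face outside $P_{\le p}$ belongs to exactly one side, and comparable faces belong to the same side. This separates $a_1$ from $a_2$ in $P\setminus P_{\le p}$. \qed
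\end{proof}

\section{Proof of Sharpness}

\begin{proof}[of Theorem~\ref{thm:sharp}(a)]
Write $T:E\to E'$. On the unit sphere of $E'$, the function $\eta\mapsto|T^*\eta|$ is neither identically $0$ nor identically $1$. Its range is an interval, so it takes a value $\sigma=|T^*\eta|\notin\{0,1\}$. Put $\xi=T^*\eta/\sigma$.

Let $\C$ be freely generated by arrows $b\to a$, $c\to b$ and $c\to a$. Put $X(a)=E$, $X(b)=E'$ and $X(c)=\R$, with respective transports $T$, $\langle\eta,\cdot\rangle$ and $\langle\xi,\cdot\rangle$. Let $Y$ equal $\R$ at every object, with respective transports $1$, $1$ and $\sigma^{-1/2}$. A family $\Phi$ is natural exactly when
\[
\Phi_b(y)=\Phi_c(\langle\eta,y\rangle),\qquad
\Phi_a(x)=\Phi_c(\sigma\langle\xi,x\rangle),\qquad
\Phi_c(\sigma t)=\sigma^{1/2}\Phi_c(t).
\]
The choice $\Phi_c(t)=|t|^{1/2}$ gives a nonzero continuous natural map. By Lemma~\ref{lem:scale}, every locally Lipschitz natural map is zero. \qed
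\end{proof}

\begin{proof}[of Theorem~\ref{thm:sharp}(b)]
Let $P$ consist of four incomparable elements $1,\dots,4$ below an element $\top$, with one-point bases and counting measures. Choose pairwise independent unit vectors $v_1,\dots,v_4\in\R^2$. Let $X(\top)=\R^2$, let $Y(\top)$ be the space of symmetric $2\times2$ matrices, and let $X(i)=Y(i)=\R$. The transports are $x\mapsto v_i^{\mathsf T}x$ and $Q\mapsto v_i^{\mathsf T}Qv_i$. Then $X$ is coisometric, and
\[
\Phi_\top(x)=xx^{\mathsf T},\qquad\Phi_i(t)=t^2
\]
is natural. We show that $\Psi_\top$ is affine for every $\Psi\in\CENN_\alpha(X,Y)$. Since limits of affine maps are affine, this suffices.

A natural scalar $\varsigma:X\Rightarrow\R$ satisfies $\varsigma_\top(x)=\varsigma_i(v_i^{\mathsf T}x)$ for all $i$. As $v_1$ and $v_2$ are independent, it is one constant at all objects. Apply this to the scalar channel of any gate of $\Psi$, composed with the preceding layers. On all inputs that reach it, the gate multiplies by a constant, so it can be replaced by a linear layer. If $\Psi$ contains no componentwise lift, it is therefore affine.

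Otherwise, the layers after the last componentwise lift form an affine natural map $Z_\downarrow\Rightarrow Y$. Let $\Lambda$ be its linear part, which is natural. We have
\[
Z_\downarrow(\top)=Z(\top)\oplus Z(1)\oplus\dots\oplus Z(4),
\]
and the transport to $i$ is the projection onto $Z(i)$. A vector $z$ in any one summand is killed by at least three transports. Hence the quadratic form $\Lambda_\top z$ vanishes at three of the $v_i$, and so it is zero. Thus $\Lambda_\top=0$, and $\Psi_\top$ is constant. \qed
\end{proof}

Taking $Z=Y$ in the last paragraph shows that (EC) fails in this example. Theorem~\ref{thm:uat}(a) nevertheless applies to it.

\end{document}
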